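# Efficiency and duality without constraint qualification: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Egudo, Weir and Mond stated a multiplier characterisation of efficient points that assumes no constraint qualification. As printed it is false: necessity fails for two linear objectives and one differentiable convex constraint. We correct it by enlarging one index set, and give a short proof for programs on $\mathbb R^n$ with finitely many real-valued functions, each either convex or differentiable and pseudoconvex. The proof uses a separation lemma and a maximal choice of indices, and assumes no scalar optimality theorem. Weak and strong duality follow for a corrected Mond–Weir dual and, for convex functions, for a corrected Wolfe dual with one extra constraint.

## 1. Introduction

In scalar convex programming, a constraint qualification can be avoided by treating separately the constraints that vanish on the whole feasible set. This is the approach of Ben-Israel, Ben-Tal and Zlobec [3]. Mond and Zlobec [9] based a duality theory on it, and Weir and Mond [12] treated pseudoconvex functions. For several convex objectives, characterisations of efficiency are due to Ben-Israel, Ben-Tal and Charnes [2] and to Zlobec [14].

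Egudo, Weir and Mond [6] applied the scalar theorems to one objective at a time and added the resulting conditions. This gave their main result [6, Theorem 3.4] and its pseudoconvex version [6, Theorem 3.5], from which they derived duals in the styles of Wolfe [13] and of Mond and Weir [8]. Later nonsmooth work on the same question, such as [10], is not examined here.

**The main theorem of [6] cannot be proved as printed, because it is false.** Example 3.1 refutes the necessity part of both versions, and both strong duality theorems. Example 4.1 refutes weak duality for the Wolfe dual. We prove the parts that survive, namely both sufficiency statements and weak duality for the Mond–Weir dual. We also prove corrected forms of the other statements, with the same hypotheses on the functions and no constraint qualification.

The corrected characterisation is Theorem 3.2. It is what the method of [6] gives once the index sets are computed correctly, and it is close to [14], so no novelty is claimed for its statement. The contributions are the counterexamples, which we have not seen recorded, and the proof. The route in [6] needs a scalarisation lemma, a lemma from [9], and one application per objective of the scalar theorem of [3] or [12]. The proof below needs none of these. It handles both classes of functions together and contains the two scalar theorems as special cases.

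One ingredient is old. Enlarging a set of implicit equalities by the support of a multiplier is the idea behind the test of Abrams and Kerzner [1] and the facial reduction of Borwein and Wolkowicz [4]. Che, Kim, Kojima and Ryan [5] use a related succession of weights, ending with positive ones, to describe Pareto optima. Here we take a maximal set of implicit equalities *among those that omit an objective*. Maximality then forces every omitted objective to receive a positive weight.

## 2. Notation and preliminaries

Let $Q$ and $P$ be disjoint finite index sets, with $|Q|=q\ge1$. The program is

$$\text{minimise } f(x)=(f^i(x))_{i\in Q}\quad\text{subject to } g^j(x)\le0,\ j\in P, \tag{MP}$$

and $F\subset\mathbb R^n$ is its feasible set. Write $a\prec b$ if $a\le b$ componentwise and $a\ne b$. A point $x^*\in F$ is *efficient* if no $x\in F$ has $f(x)\prec f(x^*)$.

Throughout, each function in (MP) maps $\mathbb R^n$ to $\mathbb R$ and is either convex, or differentiable and pseudoconvex. For such a function $h$, let $\partial h(u)$ be the subdifferential in the first case and $\{\nabla h(u)\}$ in the second. We use three textbook facts; see [11, Sections 10 and 23] and [7, Chapter 9].

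- **(F1)** $h$ is continuous and its sublevel sets are convex.
- **(F2)** $\partial h(u)$ is nonempty, compact and convex, and the one-sided directional derivative is $h'(u;d)=\max\{v^Td: v\in\partial h(u)\}$.
- **(F3)** If $v\in\partial h(u)$ and $h(x)\le h(u)$, then $v^T(x-u)\le0$. This inequality is strict if $h(x)<h(u)$.

Given a base point $u\in\mathbb R^n$, put

$$h^i=f^i-f^i(u)\quad(i\in Q),\qquad h^j=g^j\quad(j\in P),$$

$$P(u)=\{j\in P:g^j(u)=0\},\qquad K(u)=Q\cup P(u).$$

Thus $h^k(u)=0$ for $k\in K(u)$. For $A\subset K(u)$, the cone of directions of constancy is

$$D_A^=(u)=\{d: h^k(u+td)=0\text{ for all }k\in A\text{ and all small }t>0\},$$

with $D^=_\emptyset(u)=\mathbb R^n$. The polar of a set $D$ is $D^*=\{v:v^Td\ge0\text{ for all }d\in D\}$.

Call $A\subset K(u)$ *tight* at $u$ if, for every $x\in\mathbb R^n$,

$$h^k(x)\le0\ \text{ for all }k\in A\quad\Longrightarrow\quad h^k(x)=0\ \text{ for all }k\in A.$$

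The empty set is tight, and so is any union of tight sets.

**LEMMA 2.1.** *Let $A$ be tight at $u$, and let $C=\{x:h^k(x)\le0,\ k\in A\}$. Then $D_A^=(u)$ is the convex cone $\{t(x-u):t\ge0,\ x\in C\}$.*

**PROOF.** The set $C$ is convex and contains $u$, and each $h^k$ with $k\in A$ vanishes on it. Hence $x-u\in D_A^=(u)$ for $x\in C$. Conversely, if $d\in D_A^=(u)$, then $u+td\in C$ for small $t>0$. ∎

The second lemma is a standard theorem of the alternative.

**LEMMA 2.2.** *Let $D\subset\mathbb R^n$ be a convex cone containing $0$, and let $V\subset\mathbb R^n$ be nonempty, compact and convex. If $V\cap D^*=\emptyset$, then some $d\in D$ satisfies $\max_{v\in V}v^Td<0$.*

**PROOF.** Strong separation of $V$ from the closed convex cone $D^*$ gives $d$ with $\max_{v\in V}v^Td<\inf_{z\in D^*}z^Td$. Since $D^*$ is a cone, this finite infimum is $0$. Hence $d\in D^{**}=\operatorname{cl}D$ (see [11, Corollary 11.4.2 and Theorem 14.1]). As $V$ is bounded, any point of $D$ close enough to $d$ will do. ∎

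## 3. Necessary and sufficient optimality conditions

The statement in [6] uses the following sets, where $r\in Q$:

$$P^==\{j\in P:g^j=0\text{ on }F\},\qquad P^<(x^*)=P(x^*)\setminus P^=,$$

$$F^r(x^*)=\{x:f^i(x)\le f^i(x^*),\ i\in Q\setminus\{r\}\},$$

$$Q^=(x^*)=\bigcup_{r\in Q}\{i\in Q\setminus\{r\}:f^i=f^i(x^*)\text{ on }F^r(x^*)\}.$$

For $x^*\in F$ and $I\subset K(x^*)$, consider the condition

$$\sum_{i\in Q}\lambda_iv_i+\sum_{j\in P^<(x^*)}y_jv_j\in[D_I^=(x^*)]^*. \tag{3.1}$$

We call (3.1) *solvable* if it holds for some $\lambda_i>0$ with $\sum_i\lambda_i=1$, some $y_j\ge0$, and some $v_k\in\partial h^k(x^*)$. Theorems 3.4 and 3.5 of [6] assert that $x^*$ is efficient exactly when (3.1) is solvable with $I=Q^=(x^*)\cup P^=$.

**EXAMPLE 3.1.** On $\mathbb R^2$ take the differentiable convex functions

$$f^1(x)=x_1,\qquad f^2(x)=x_2,\qquad g(x)=(\min\{x_2,0\})^2-x_1.$$

A feasible point with $x_1,x_2\le0$ satisfies $x_2^2\le x_1\le0$, so $x^*=0$ is efficient. Since $g(1,0)<0$, the set $P^=$ is empty.

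The function $f^2$ is nonzero at $(1,-1)\in F^1(0)$ and at $(0,1)\in F^2(0)$. Hence $I=Q^=(0)\cup P^=$ contains at most the index of $f^1$, and $d=(0,-1)$ belongs to $D_I^=(0)$. The left side of (3.1) is $(\lambda_1-y,\lambda_2)$, whose inner product with $d$ is $-\lambda_2<0$. So (3.1) is not solvable.

Both $(1,-1)$ and $(0,1)$ are feasible. The example therefore stands even if $F^r(x^*)$ is read as a subset of $F$.

To locate the error, consider the scalar program used in [6], which minimises $f^r$ over the convex set $S^r=F\cap F^r(x^*)$. Its implicit equalities are indexed by

$$E^r(x^*)=\{k\in K(x^*)\setminus\{r\}:h^k=0\text{ on }S^r\}.$$

This set contains $P^=$, but it can contain further constraints, which the proof in [6] leaves out. In the example, $g$ vanishes on $S^2=\{0\}\times[0,\infty)$. We therefore put

$$E(x^*)=\bigcup_{r\in Q}E^r(x^*).$$

**THEOREM 3.2.** *Let each function in (MP) be either convex, or differentiable and pseudoconvex. A point $x^*\in F$ is efficient if and only if (3.1) is solvable with $I=E(x^*)$.*

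**PROOF.** Write $K=K(x^*)$ and $E=E(x^*)$.

(Necessity) Among the sets that are tight at $x^*$ and do not contain all of $Q$, choose one, $A$, that is maximal under inclusion. By Lemma 2.1, $D=D_A^=(x^*)$ is a convex cone.

No $d\in D$ has $(h^k)'(x^*;d)<0$ for all $k\in K\setminus A$. Indeed, a small step along such a $d$ would keep the functions indexed by $A$ constant, decrease those indexed by $K\setminus A$, and preserve the inactive constraints. Since $K\setminus A$ contains an objective, this would contradict efficiency.

Apply Lemma 2.2 to the convex hull of the sets $\partial h^k(x^*)$, $k\in K\setminus A$. In view of (F2), it gives a nonempty $B\subset K\setminus A$, weights $w_k>0$ and vectors $v_k\in\partial h^k(x^*)$ such that

$$\sum_{k\in B}w_kv_k\in D^*. \tag{3.2}$$

We claim that $A\cup B$ is tight. Suppose $h^k(x)\le0$ for all $k\in A\cup B$. Then $h^k(x)=0$ for $k\in A$, and $x-x^*\in D$ by Lemma 2.1. Hence

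$$\sum_{k\in B}w_kv_k^T(x-x^*)\ge0.$$

By (F3) every term is nonpositive, and a term with $h^k(x)<0$ would be negative. So $h^k(x)=0$ for $k\in B$, which proves the claim. Maximality of $A$ now gives

$$Q\subset A\cup B.$$

For $i\in Q\cap A$, we have $(f^i)'(x^*;d)=0$ for all $d\in D$. Lemma 2.2 therefore gives $v_i\in\partial f^i(x^*)\cap D^*$. Adding these vectors to (3.2), each with weight $w_i=1$, yields

$$s=\sum_{k\in Q\cup B}w_kv_k\in D^*,\qquad\text{with every }w_k>0.$$

Finally, choose $r\in Q\setminus A$. Every point of $S^r$ satisfies the inequalities indexed by $A$, so tightness gives $A\subset E^r(x^*)\subset E$. Thus $s^Td\ge0$ for every $d\in D_E^=(x^*)$. Any terms of $s$ with $k\in P^=$ can be deleted without spoiling this, because $P^=\subset E$ gives $v_k^Td\le(g^k)'(x^*;d)=0$. Dividing by $\sum_{i\in Q}w_i$, and setting the unused multipliers to zero, gives (3.1).

(Sufficiency) Let $s$ be the left side of (3.1), and suppose that $x\in F$ has $f(x)\prec f(x^*)$. The segment from $x^*$ to $x$ lies in every $S^r$. Hence $x-x^*\in D_E^=(x^*)$ and $s^T(x-x^*)\ge0$. But (F3) and the positivity of the $\lambda_i$ give $s^T(x-x^*)<0$, a contradiction. ∎

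**REMARKS.** (i) Since $Q^=(x^*)\cup P^=\subset E(x^*)$, the printed condition implies ours. The sufficiency parts of [6, Theorems 3.4 and 3.5] therefore follow as printed.

(ii) The printed theorems follow in full whenever these two index sets agree. This happens if there are no constraints, and also if $q=1$. The latter case gives the scalar theorems of [3] and [12].

(iii) The last paragraph of the necessity proof works equally with $E^r(x^*)$ in place of $E$. So $x^*$ is efficient if and only if (3.1) is solvable with $I=E^r(x^*)$ for a single suitable $r$.

(iv) If the constraints defining each $S^r$ satisfy Slater's condition, then $E(x^*)=\emptyset$. In that case (3.1) is the Kuhn–Tucker equation with positive weights on all objectives.

## 4. Duality

The duals in [6] have variables $(u,\lambda,y)$ and share the constraints

$$\begin{gathered}
s=\sum_{i\in Q}\lambda_iv_i+\sum_{j\in P}y_jv_j\in[D_I^=(u)]^*\quad\text{for some }v_k\in\partial h^k(u),\\
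\lambda_i>0\ (i\in Q),\qquad\sum_{i\in Q}\lambda_i=1,\qquad y\ge0,\qquad g^j(u)=0\ (j\in P^=),
\end{gathered}\tag{4.1}$$

with $I=Q^=(u)\cup P^=$. The Wolfe dual (D1) of [6] maximises $f(u)+y^Tg(u)\,e$, where $e=(1,\dots,1)$. The Mond–Weir dual (D3) maximises $f(u)$ and also requires $y_jg^j(u)\ge0$ for $j\in P$.

In Example 3.1, no triple $(0,\lambda,y)$ satisfies these constraints. So the strong duality statements [6, Theorems 4.2 and 4.4] are false. Weak duality for (D1), which is [6, Theorem 4.1], fails for a different reason.

**EXAMPLE 4.1.** On $\mathbb R$ let $f^1(x)=f^2(x)=x^2$ and $g(x)=1-x$. Then $P^==\emptyset$ and $Q^=(0)=Q$. (The latter also holds, vacuously, if $F^r(0)$ is intersected with $F$.) Thus $D_I^=(0)=\{0\}$, whose polar is $\mathbb R$. The point $u=0$, $\lambda=(\frac12,\frac12)$, $y=2$ is feasible for (D1) and has value $(2,2)$. Yet the primal feasible point $x=1$ has value $(1,1)$.

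To state the corrected duals we must extend $E(u)$ to infeasible points. The next lemma shows how.

**LEMMA 4.2.** *If $u\in F$, then each $E^r(u)$ is tight at $u$, and $E(u)$ is the union of all sets that are tight at $u$ and omit some objective.*

**PROOF.** As in Theorem 3.2, a tight set that omits $r$ lies in $E^r(u)$. It remains to show that $E^r(u)$ is tight. Suppose instead that $h^k(x)\le0$ for all $k\in E^r(u)$, and that $h^m(x)<0$ for some $m\in E^r(u)$.

Let $J=K(u)\setminus(E^r(u)\cup\{r\})$. For each $k\in J$ choose $x^k\in S^r=F\cap F^r(u)$ with $h^k(x^k)<0$, and put

$$d=\varepsilon(x-u)+\sum_{k\in J}(x^k-u).$$

By (F2) and (F3), if $\varepsilon>0$ is small then $(h^k)'(u;d)<0$ for all $k\in J\cup\{m\}$. For small $t>0$, these functions are negative at $u+td$, and the constraints inactive at $u$ still hold there. The point $u+td$ is also a convex combination of $u$, $x$ and the $x^k$, so it satisfies the inequalities indexed by $E^r(u)$. Hence $u+td\in S^r$ and $h^m(u+td)<0$, contradicting $m\in E^r(u)$. ∎

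For any $u\in\mathbb R^n$, now define $E(u)$ as the union of the sets that are tight at $u$ and omit some objective. This union is tight, so Lemma 2.1 gives

$$x\in F\ \text{ and }\ f^i(x)\le f^i(u)\text{ for all }i\in Q\cap E(u)\quad\Longrightarrow\quad x-u\in D^=_{E(u)}(u). \tag{4.2}$$

The corrected Wolfe dual is

$$\begin{aligned}
&\text{maximise } f(u)+y^Tg(u)\,e\\
&\text{subject to (4.1) with }I=E(u),\\
&\qquad\qquad\ \ y^Tg(u)\le0\ \text{ if }Q\cap E(u)\ne\emptyset,
\end{aligned}\tag{DW}$$

and the corrected Mond–Weir dual is

$$\begin{aligned}
&\text{maximise } f(u)\\
&\text{subject to (4.1) with }I=E(u),\\
&\qquad\qquad\ \ y_jg^j(u)\ge0,\quad j\in P.
\end{aligned}\tag{DM}$$

**THEOREM 4.3 (Weak Duality).** *Let $x\in F$.*

(a) *If all the functions are convex and $(u,\lambda,y)$ is feasible for (DW), then $f(x)\prec f(u)+y^Tg(u)\,e$ is impossible.*

(b) *If each function is either convex, or differentiable and pseudoconvex, and $(u,\lambda,y)$ is feasible for (DM), then $f(x)\prec f(u)$ is impossible.*

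**PROOF.** Suppose that the relation in question holds. Then the hypothesis of (4.2) is satisfied; in case (a) this uses the last constraint of (DW). So the vector $s$ in (4.1) has $s^T(x-u)\ge0$.

In case (a), the subgradient inequalities give

$$\lambda^Tf(x)\ge\lambda^Tf(x)+y^Tg(x)\ge\lambda^Tf(u)+y^Tg(u)+s^T(x-u)\ge\lambda^T\bigl(f(u)+y^Tg(u)\,e\bigr).$$

Since every $\lambda_i$ is positive, this contradicts the supposition.

In case (b), $y_j>0$ implies $g^j(x)\le0\le g^j(u)$. Hence (F3) gives $s^T(x-u)<0$, again a contradiction. ∎

**THEOREM 4.4 (Strong Duality).** *Let each function be either convex, or differentiable and pseudoconvex, and let $x^*$ be efficient for (MP). Then some triple $(x^*,\lambda,y)$ is efficient for (DM) and has objective value $f(x^*)$. If all the functions are convex, the same holds for (DW).*

**PROOF.** Take $\lambda$ and $y$ from Theorem 3.2, with $y_j=0$ for $j\notin P^<(x^*)$. Then $y_jg^j(x^*)=0$ for every $j$. By Lemma 4.2 the two definitions of $E(x^*)$ agree, so the triple is feasible for both duals and has value $f(x^*)$. Theorem 4.3, applied with $x=x^*$, excludes any dual feasible value $b$ with $f(x^*)\prec b$. ∎

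**REMARKS.** (i) The last constraint of (DW) cannot be dropped. In Example 4.1 we have $E(0)=Q$, so the same failure would occur without it.

(ii) Suppose $F\ne\emptyset$ and $g^j(u)=0$ for $j\in P^=$. Lemma 4.2, applied with the constraints removed, shows that $Q^=(u)\subset E(u)$. Applied at a feasible point with a single objective, it shows that $P^=$ is tight, so $P^=\subset E(u)$. Every feasible point of (D3) is therefore feasible for (DM), and [6, Theorem 4.3] follows as printed from Theorem 4.3(b).

(iii) Every tight subset of $P$ lies in $P^=$. If $q=1$, then under the assumptions of (ii) we have $E(u)=P^=$, and the extra constraint of (DW) is void. The corrected duals then coincide with (D1) and (D3), which in this case are the scalar duals of [9] and [12].
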